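\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Sub-Basket Information in Multi-Asset Martingale Optimal Transport\\ and Its Limits for Worst-of Autocallables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far martingale optimal transport bounds for a worst-of autocallable on $d$ assets with $N$ monitoring dates can be tightened by prices of claims on smaller baskets. Suppose that the joint path law of every $k$ assets is known. If each asset follows the same Black--Scholes law, starts at or below the call barrier and is monitored at many equally spaced dates, we show that the $k$ needed to fix the price to a given small accuracy is, in the worst case, $\sqrt d\,N^{1/8}$ up to a logarithmic factor. For arbitrary martingales it is $\sqrt d\,N^{1/4}$ up to constants. Both lower bounds hold as long as these quantities are $O(d/\log d)$. They come from explicit pairs of martingales with irreducible marginals that agree on every $k$ assets. The note is rarely called in one, and is called with nearly the largest possible probability in the other. For fixed $d$ and large $N$, this gap in call probability persists with $k=d-1$. We also prove an exponential lower bound on the worst-case size of accurate superhedges when $k=O(d/\log d)$.
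\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) bounds the price of an exotic option by optimizing over all martingales that fit the vanilla smiles. Che, Lim and Sun~\cite{CLS} prove that optimal hedges exist for any number of assets and dates when the marginals are irreducible, and they compute the bounds for a worst-of autocallable on two indices. The resulting interval, about $[0.062,0.188]$, is wide. As a remedy they propose adding the prices of pairwise correlation products. A sequel~\cite{CDLS} reports that thirty additional instruments remove roughly half of the width for a two-asset note.

With two assets, a claim on a pair already involves the whole basket. This paper asks how far the remedy extends to larger baskets. We grant the market the prices of \emph{all} path-dependent claims on at most $k$ of the $d$ assets, allow dynamic trading in all the assets, and ask how large $k$ must be to guarantee a narrow interval.

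The answer grows with the number of dates, and the rate depends on the single-asset dynamics. In particular, pair laws can leave the call probability of a three-asset note almost completely undetermined, even when each asset is a geometric Brownian motion with constant volatility.

\paragraph{Contributions.}
For Black--Scholes assets and many equally spaced dates, we prove that the worst-case threshold is $\sqrt d\,N^{1/8}$ up to a factor $\log(dN)$ (Theorem~\ref{thm:bs}). For arbitrary martingales it is $\sqrt d\,N^{1/4}$ up to constants (Theorem~\ref{thm:gen}). In both cases the lower bound is capped at order $d/\log d$. We then treat baskets of fixed size (Theorem~\ref{thm:small}) and the size of superhedges (Theorem~\ref{thm:size}). The lower bounds are worst-case statements: we construct the sub-basket prices for which they hold.

\paragraph{Organization.}
Sections~\ref{sec:lit} and~\ref{sec:fin} discuss earlier work and financial implications. Section~\ref{sec:form} sets up the problem. Section~\ref{sec:main} states the results and explains the ideas. Section~\ref{sec:concl} lists open questions, and Section~\ref{sec:proofs} contains the proofs.

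\subsection{Related Literature}\label{sec:lit}

Multi-asset MOT with one-dimensional marginals is developed in~\cite{EGLO,Lim,CLS}. Bounds that use additional multi-asset prices are studied in~\cite{Tankov,NPX,CDLS}. These works characterize or compute the bounds for given instruments. We know of no earlier estimate of how many assets the instruments must involve for a multi-date worst-of payoff.

With a single date, the question is approximate inclusion--exclusion, and the threshold $\sqrt d$ is due to Linial and Nisan~\cite{LN}. More generally, laws with equal $k$-dimensional marginals are dual to polynomial approximation~\cite{BIVW}. The closest results concern the surjectivity function, which asks whether a $d\times n$ binary matrix with one $1$ per row has a $1$ in every column. Sherstov~\cite{Sh} approximated it in degree $O(\sqrt d\,n^{1/4})$. Bun, Kothari and Thaler~\cite{BKT} matched this up to logarithms for $n$ proportional to $d$.

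Theorem~\ref{thm:gen}(b) is an adaptation of Sherstov's argument. Our matrix lower bound uses the composition of dual solutions familiar from~\cite{BKT}. It loses no logarithm and extends to $n=d^2/\log^4d$, whereas surjectivity is trivial for $n>d$. Our rows are unrestricted, so we do not improve the bound for surjectivity itself.

Several tools are borrowed. Lemma~\ref{lem:or} is a version of \v Spalek's construction~\cite{Sp}. Approximate indistinguishability for a single column was studied in~\cite{BW,BMTW}, and the passage from approximate to exact indistinguishability in~\cite{HV}. Sharing by parity is as in~\cite{NS}. The upper bound for Black--Scholes assets is modelled on quantum backtracking~\cite{Mo} and on the Chebyshev acceleration of random walks~\cite{SV,AS}.

\subsection{Implications for Quantitative Finance}\label{sec:fin}

Calibration to correlation products does not by itself control the model risk of a worst-of autocallable. Take three assets at $100\%$ with volatility $20\%$, a call barrier at $120\%$ and a maturity of three years. The single-asset laws bound the call probability by about $0.54$. With sufficiently frequent monitoring, there are two models that agree on every claim on two assets and have call probabilities arbitrarily close to $0$ and to this bound. This supports the choice in~\cite{CDLS} of instruments written on the worst performer of the full basket.

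\section{Problem Formulation}\label{sec:form}

\subsection{Market Setting and Sub-Basket Information}

Let $d,N\ge2$ and $[n]=\{1,\dots,n\}$. A price path is $x=(x_{t,i})\in(0,\infty)^{Nd}$. We write $x^i$ for the path of asset $i$, also called a \emph{name}, and $x^A=(x^i)_{i\in A}$. A \emph{model} is a law $\pi$ under which the canonical process is a martingale, that is, $\E_\pi[X_{t+1}\mid X_1,\dots,X_t]=X_t$.

\begin{definition}
For $k\ge1$, write $\pi\sim_k\pi'$ if $X^A$ has the same law under $\pi$ and $\pi'$ whenever $|A|\le k$.
\end{definition}

If all claims on at most $k$ names are priced by $\pi$, the robust bounds for a payoff are its extreme expectations over the models $\pi'\sim_k\pi$. These models share their one-dimensional marginals, so the interval lies inside the MOT interval of~\cite{CLS}. As there, the marginals are \emph{irreducible} if, for each consecutive pair $\mu,\mu'$ of marginals of an asset, the set $\{y:\int|y-z|\,d(\mu'-\mu)(z)>0\}$ is an interval of full $\mu$-measure.

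Fix a spot $x_0>0$ and a total variance $V>0$. For a Brownian motion $W$, put
\[
S_u=x_0e^{W_u-u/2},\qquad \Delta=V/N .
\]
A model has \emph{Black--Scholes names} if each $X^i$ has the law of $(S_{t\Delta})_{t\in[N]}$. The dependence between the names is arbitrary. The marginals are then lognormal and irreducible.

\subsection{The Worst-of Autocallable}

Fix a call barrier $B\ge x_0$, a strike $K$ and a knock-in barrier $B_{\rm KI}\in(0,K]$. Put $m_t=\min_i x_{t,i}$. Let $\tau$ be the first $t<N$ with $m_t\ge B$, and let $\tau=N$ if there is none. The note is \emph{called} if $\tau<N$. In units of the discounted strike, the payoff of~\cite{CLS} is
\begin{equation}\label{eq:payoff}
c(x)=\begin{cases}a_\tau,&\tau<N,\\ g(m_N),&\tau=N,\end{cases}
\qquad
g(m)=\begin{cases}m/K-1,&m\le B_{\rm KI},\\ a_N,&m>B_{\rm KI}.\end{cases}
\end{equation}
Here $a_t\ge0$ is the discounted accrued coupon. We assume $\sum_{t=1}^N|a_t-a_{t-1}|\le1$, with $a_0=0$, as holds for the contract in~\cite{CLS}. Then $|c|\le1$ and $g$ is nondecreasing.

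A call requires the first asset to reach $B$. Hence every model with Black--Scholes names satisfies
\[
\pi(\tau<N)\le p_*:=\Prob\Big(\max_{u\le V}S_u\ge B\Big).
\]

\subsection{Hedging Portfolios}

A \emph{$k$-name portfolio} is a sum $\Phi(x)=\sum_{|A|\le k}f_A(x^A)$ of bounded Borel functions. Its \emph{gross size} is $\sum_A\osc f_A$, where $\osc f=\sup f-\inf f$. It \emph{superhedges} $c$ if there are bounded Borel functions $h_t$ such that
\[
\Phi(x)+\sum_{t<N}h_t(x_1,\dots,x_t)\cdot(x_{t+1}-x_t)\ge c(x)\qquad\text{for all }x.
\]
In that case $\E_\pi\Phi\ge\E_\pi c$ for every model $\pi$.

\section{Main Theoretical Results}\label{sec:main}

Fix $\eps\in(0,1)$. Each theorem asserts the existence of positive constants $\kappa,C,N_0$ that depend only on $\eps$ and $x_0,V,B,K,B_{\rm KI}$, unless stated otherwise.

\subsection{Main Result: The Threshold for Black--Scholes Names}

\begin{theorem}\label{thm:bs}
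\emph{(a)} If $N\ge N_0$ and $1\le k\le\kappa\min\{\sqrt d\,N^{1/8},\,d/\log d\}$, there are models $\pi\sim_k\pi'$ with Black--Scholes names such that
\begin{gather}
\pi(\tau<N)\le\eps,\qquad \pi'(\tau<N)\ge p_*-\eps,\label{eq:call}\\
\E_{\pi'}c-\E_\pi c\ge p_*-\eps.\label{eq:gap}
\end{gather}
\emph{(b)} If $k\ge C\sqrt d\,N^{1/8}\log(dN)$, then $|\E_{\pi'}c-\E_\pi c|\le\eps$ for all models $\pi\sim_k\pi'$ with Black--Scholes names.
\end{theorem}

The models in (a) are sampled from continuous martingales whose components are geometric Brownian motions. Only the correlations are random.

\subsection{The Threshold for Arbitrary Martingales}

\begin{theorem}\label{thm:gen}
\emph{(a)} If $1\le k\le\kappa\min\{\sqrt d\,N^{1/4},\,d/\log d\}$, there are models $\pi\sim_k\pi'$ with irreducible marginals that satisfy \eqref{eq:call} and \eqref{eq:gap} with $p_*$ replaced by $1$.

\emph{(b)} If $k\ge C\sqrt d\,N^{1/4}$, there is a $k$-name portfolio with $|\Phi-c|\le\eps/2$ on every path. Hence $|\E_{\pi'}c-\E_\pi c|\le\eps$ whenever $\pi\sim_k\pi'$.
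\end{theorem}

For $N\le d^2/\log^4d$, the two bounds on $k$ match up to a constant.

\subsection{Small Baskets and the Size of Hedges}

\begin{theorem}\label{thm:small}
For each $d\ge2$ and all $N\ge N_0$, where $N_0$ now also depends on $d$, there are models $\pi\sim_{d-1}\pi'$ with Black--Scholes names that satisfy \eqref{eq:call}.
\end{theorem}

\begin{theorem}\label{thm:size}
Let $N\ge N_0$ and $1\le k\le\kappa d/\log d$. There is a model $\pi$ with Black--Scholes names such that every $k$-name portfolio that superhedges $c$ at a cost $\E_\pi\Phi\le\E_\pi c+p_*-2\eps$ has gross size at least
\[
\eps\exp\Big(\kappa\,\frac dk\,\min\{N^{1/4},d\}\Big).
\]
\end{theorem}

When also $k\ge C\sqrt d\,N^{1/4}$, Theorem~\ref{thm:gen}(b) gives superhedges that cost at most $\E_\pi c+\eps$. For $\eps\le p_*/4$, the size bound then applies to every $\eps$-optimal superhedge.

\subsection{Intuitive Explanation and Key Propositions}

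The lower bounds start from a random matrix $\xi\in\{0,1\}^{d\times n}$. Rows correspond to assets and columns to opportunities for a call. Say that a pair $(Q,Q')$ of laws of $\xi$ is \emph{$\eta$-separated} if
\[
Q(\text{every column is nonconstant})\ge1-\eta,\qquad Q'(\text{some column is zero})\ge1-\eta .
\]
Let $\dist_k(Q,Q')$ be the supremum of $|Q(E)-Q'(E)|$ over events $E$ that depend on at most $k$ rows. Define $\dist_k$ for models in the same way, with names in place of rows. From now on $\eta\in(0,1/3)$, and constants may depend on $\eta$.

\begin{proposition}\label{prop:matrix}
There is $\kappa_1>0$, depending only on $\eta$, such that the following hold.

\emph{(i)} If $n\le d^2$ and $1\le k\le\kappa_1d/\log d$, some $\eta$-separated pair has $\dist_k\le\exp(-\kappa_1d\sqrt n/k)$.

\emph{(ii)} If in addition $k\le\kappa_1\sqrt d\,n^{1/4}$, some $\eta$-separated pair has $\dist_k=0$.

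\emph{(iii)} For each $d\ge2$ there are $n$ and an $\eta$-separated pair with $\dist_{d-1}=0$.
\end{proposition}

To turn a matrix into a martingale, let all assets move together until they reach the barrier. The assets marked $1$ in the current column then follow the reflected Brownian path for a while. A nonconstant column keeps some asset below the barrier, and a zero column permits a call. Once it has reached the barrier, a Brownian path observed at $N$ dates offers of order $\sqrt N$ such opportunities. This is why $n^{1/4}$ becomes $N^{1/8}$.

\begin{proposition}\label{prop:embed}
There are $\kappa_2,d_0>0$ with the following property. If $1\le n\le\kappa_2\sqrt N$, every $\eta$-separated pair $(Q,Q')$ yields models $\pi,\pi'$ with Black--Scholes names such that
\[
\dist_k(\pi,\pi')\le\dist_k(Q,Q')\ \text{ for all }k,\qquad \pi(\tau<N)\le\eta,\qquad \pi'(\tau<N)\ge p_*-3\eta .
\]
If $d\ge d_0$, then also $\E_{\pi'}c-\E_\pi c\ge p_*-16\eta$.
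\end{proposition}

For the upper bounds, call a function $\prod_{i=1}^d\one_{E_i}(x^i)$, with Borel sets $E_i$, a \emph{conjunction}. Examples are the constant $1$ and $\one\{m_t\ge y\}$. As in~\cite{Sh}, say that a function has \emph{weight at most $w$} if it is a finite linear combination of conjunctions whose coefficients have absolute sum at most $w$. Products of conjunctions are conjunctions, so weight bounds multiply. Let $I_t=\one\{\tau>t\}$.

\begin{proposition}\label{prop:approx}
In each of the following cases there are $D\ge1$ and functions $F_1,\dots,F_{N-1}$ of weight at most $7^D$ with the stated properties.

\emph{(i)} $D\le C\sqrt N$, and $|F_t-I_t|\le2\eta$ on every path.

\emph{(ii)} $D\le CN^{1/4}\log^{7/4}(dN)$, and $\E_\pi|F_t-I_t|\le3\eta$ for every model $\pi$ with Black--Scholes names.
\end{proposition}

Part (ii) uses the joint martingale property to show that the worst performer cannot linger near the barrier. A bisection search for a call date therefore visits only about $\sqrt N$ intervals, and Chebyshev polynomials save a further square root.

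\section{Conclusion and Future Work}\label{sec:concl}

Prices of claims on a bounded number of names cannot guarantee tight MOT bounds for worst-of autocallables on large baskets. Up to order $d/\log d$, the number of names required is $\sqrt d\,N^{1/4}$ in general, and $\sqrt d\,N^{1/8}$ up to a logarithm for Black--Scholes names.

\paragraph{Future work.}
We do not know whether the logarithm in Theorem~\ref{thm:bs}(b) is needed, or how the threshold behaves between $d/\log d$ and $d$. It is also open what the threshold is when the sub-basket prices come from a prescribed model, such as one with constant correlations.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Indistinguishable Matrices}

\begin{lemma}\label{lem:or}
For integers $q,b\ge1$ there are exchangeable laws $\alpha_q,\alpha'_q$ on $\{0,1\}^q$ with $\alpha_q(0)\ge e^{-5/b}$ and $\alpha_q'(0)=0$ that agree on every set of fewer than $\sqrt{q/b}$ coordinates.
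\end{lemma}

\begin{proof}
Let $m=\lceil\sqrt{q/b}\,\rceil-1$ and $s_j=1+bj^2$ for $0\le j\le m$. Then $s_m\le q$. For polynomials $p$ of degree at most $m$, Lagrange interpolation gives $p(0)=\sum_j\lambda_jp(s_j)$, where $\lambda_j=\prod_{i\ne j}s_i/(s_i-s_j)$. We have
\[
\lambda_0=\prod_{i=1}^m\Big(1+\frac1{bi^2}\Big)\le e^{\pi^2/(6b)}.
\]
For $j\ge1$, the identity $\prod_{i\ne j}|i^2-j^2|=(m+j)!\,(m-j)!/2$ gives
\[
|\lambda_j|=\frac{2\lambda_0\,(m!)^2}{s_j\,(m+j)!\,(m-j)!}\le\frac{2\lambda_0}{bj^2}.
\]
Since $\sum_j\lambda_j=1$, it follows that $\Lambda:=\sum_j\lambda_j^+=1+\sum_j\lambda_j^-\le e^{\pi^2/(2b)}\le e^{5/b}$.

Let the number of ones have law $(\delta_0+\sum_j\lambda_j^-\delta_{s_j})/\Lambda$ under $\alpha_q$, and law $\sum_j\lambda_j^+\delta_{s_j}/\Lambda$ under $\alpha'_q$. Place the ones uniformly at random. The probability of a pattern on at most $m$ coordinates is a polynomial of degree at most $m$ in the number of ones, so the marginals agree.
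\end{proof}

The next lemma removes a small discrepancy, at a cost that depends on neither $d$ nor $n$.

\begin{lemma}\label{lem:repair}
Let $k\le d$, and let $Q,Q'$ be invariant under permutations of the rows. There are $r\in[0,(2e)^k\dist_k(Q,Q')]$ and laws $\tilde Q\ge Q/(1+r)$ and $\tilde Q'\ge Q'/(1+r)$ with $\dist_k(\tilde Q,\tilde Q')=0$.
\end{lemma}

\begin{proof}
For nonempty $J\subset[k]$, let $U_J$ be the uniform law on maps $f:[d]\to J$. As in the polarization identity, put
\[
\lambda=\frac1{k!}\sum_{J}(-1)^{k-|J|}|J|^k\,U_J .
\]
Its total variation norm is at most $2^kk^k/k!\le(2e)^k$. Let $|A|=k$ and $f_0:A\to[k]$. Then
\[
\lambda(f|_A=f_0)=\frac1{k!}\sum_{J\supset f_0(A)}(-1)^{k-|J|},
\]
which is $1/k!$ if $f_0$ is a bijection and $0$ otherwise.

Let $\sigma$ be the marginal of $Q-Q'$ on the first $k$ rows $(y_1,\dots,y_k)$. Let $\gamma$ be the image of $\sigma\otimes\lambda$ under $(y,f)\mapsto(y_{f(i)})_{i\in[d]}$. Since $\sigma$ is symmetric, $\gamma$ and $Q-Q'$ have the same marginal on every $k$ rows. In particular $\gamma^+$ and $\gamma^-$ have the same mass $r$, and $r\le(2e)^k\dist_k(Q,Q')$. Take $\tilde Q=(Q+\gamma^-)/(1+r)$ and $\tilde Q'=(Q'+\gamma^+)/(1+r)$.
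\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
(i) Put
\[
b=\lceil5/\eta\rceil,\qquad \ell=\Big\lfloor\frac d{8bk}\Big\rfloor,\qquad q=\min\{b\ell^2,\lfloor d/2\rfloor\}.
\]
For small $\kappa_1$ we have $\ell\ge d/(16bk)$ and $\ell\ge4\log d\ge2\log n$.

Draw $z\in\{0,1\}^n$ from $\alpha_n$ for $Q$, and from $\alpha_n'$ for $Q'$. Independently, draw independent uniform $q$-element subsets $R_1,\dots,R_n$ of $[d]$. Given these, draw the columns independently. Column $j$ vanishes outside $R_j$. On $R_j$ it has law $\alpha'_q$ if $z_j=0$, and law $\alpha_q$ if $z_j=1$. Both matrix laws are invariant under row permutations.

Every column contains a zero, because $q<d$. Under $Q$ we have $z=0$ with probability at least $1-\eta$, and then every column also contains a one. Under $Q'$ some $z_j$ equals $1$, and the first such column is zero with probability at least $1-\eta$. So the pair is $\eta$-separated.

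Fix $A$ with $|A|=k$, and call column $j$ \emph{exposed} if $|R_j\cap A|\ge\sqrt{q/b}$. If $q=b\ell^2$, this has probability at most
\[
\binom k\ell\Big(\frac qd\Big)^\ell\le\Big(\frac{ebk\ell}d\Big)^\ell\le(e/8)^\ell\le e^{-\ell}.
\]
Otherwise $d/2<b\ell^2\le d^2/(64bk^2)$. Then $bk^2<d/32<q$, and no column is exposed.

Condition on $R_1,\dots,R_n$. The law of an unexposed column restricted to $A$ does not depend on $z$. Suppose that fewer than $s=\lceil\sqrt{n/b}\,\rceil$ columns are exposed. Then the corresponding coordinates of $z$ have the same law under $\alpha_n$ and $\alpha'_n$, so the rows in $A$ have the same conditional law under $Q$ and $Q'$. Therefore
\[
\dist_k(Q,Q')\le(ne^{-\ell})^s\le e^{-\ell s/2}\le\exp\Big(-\frac{d\sqrt n}{32\,b^{3/2}k}\Big).
\]

(ii) Use the pair from (i), with $\eta/2$ in place of $\eta$. Now $d\sqrt n/k\ge k/\kappa_1^2$. For small $\kappa_1$, the last display gives $(2e)^k\dist_k\le\eta/2$. Lemma~\ref{lem:repair} then yields the required pair, since $(1-\eta/2)/(1+\eta/2)\ge1-\eta$.

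(iii) Fix integers $m\ge1/\eta$ and $r\ge1$. We first construct matrices with two and with three rows.

For two rows, take $r$ independent columns, uniform on $\{01,10\}$ under $Q$ and uniform on $\{00,11\}$ under $Q'$. Each row is uniform under both laws.

For three rows, say that a column has type $0$ if it is constant, and type $v\in[3]$ if row $v$ differs from the other two. Choose $(i,j)$ uniformly from
\[
\{(1,1),\dots,(m-1,m-1),(0,m)\}\ \text{ for }Q,\qquad \{(0,1),(1,2),\dots,(m-1,m)\}\ \text{ for }Q'.
\]
The law of $i$ is the same in both cases, and so is the law of $j$. Arrange $3mr$ columns in uniformly random order, with type counts
\[
(n_0,n_1,n_2,n_3)=r\,(j-i,\ 2m-i-j,\ i+j,\ m+i-j).
\]
Choose each column independently and uniformly from the two vectors of its type.

In any pair of rows, the first row is uniform and independent of the set where the two disagree. That set is uniform given its size. The three sizes are
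\[
n_1+n_2=2mr,\qquad n_2+n_3=(m+2i)r,\qquad n_1+n_3=(3m-2j)r .
\]
Hence $\dist_2(Q,Q')=0$.

In both constructions, all columns are nonconstant with $Q$-probability at least $1-1/m$. Under $Q'$ there are $r$ constant columns, each of which is zero independently with probability $1/2$.

For general $d$, start from the construction with $d'\in\{2,3\}$ rows, where $d'\equiv d\pmod 2$. Then $s=d-d'+1$ is odd. Replace each entry of the last row, independently, by $s$ uniform bits conditioned to sum to that entry modulo $2$. This gives $d$ rows.

Any $s-1$ of the new rows are uniform and independent of the original matrix. So the law of any $d-1$ rows is determined by the law of $d'-1$ original rows, and $\dist_{d-1}=0$. Since $s$ is odd, nonconstant columns stay nonconstant. Under $Q'$, a zero column occurs with probability $1-(1-2^{-s})^r$, which exceeds $1-\eta$ for large $r$.
\end{proof}

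\subsection{From Matrices to Martingales}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
We take $\kappa_2$ small enough that $1\le\kappa_2\sqrt N$ forces $\Delta\le1/2$.

\emph{Step 1: trials.} Let $\rho_1=\inf\{u\ge0:S_u=B\}$. If $\rho_l<\infty$, let $\theta_l$ be the first multiple of $\Delta$ strictly after $\rho_l$, and put
\[
\zeta_l=\inf\{u\ge\theta_l:W_u=W_{\rho_l}\},\qquad \rho_{l+1}=\inf\{u\ge\zeta_l:S_u=B\}.
\]
If $\rho_l=\infty$, all later times are infinite. Note that $S_{\zeta_l}=Be^{-(\zeta_l-\rho_l)/2}<B$.

Trial $l$ is \emph{made} if $\rho_l<\infty$ and fewer than $n$ earlier trials succeeded. It \emph{succeeds} if it is made and $S_{\theta_l}\ge B$. Put $\rho_*=\rho_{l+1}$ if trial $l$ is the $n$th success, and $\rho_*=\infty$ if there is no $n$th success.

Let $\mathcal N$ be the standard normal distribution function. Given the past, a trial that is made succeeds with probability at least $\mathcal N(-\sqrt\Delta/2)\ge1/3$. So the expected number of trials made is at most $3n$.

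\emph{Step 2: duration.} Brownian motion fails to hit a level at distance $a$ within time $u$ with probability at most $a/\sqrt u$. Take $a=|W_{\theta_l}-W_{\rho_l}|$, whose conditional mean is at most $\sqrt\Delta$, and integrate over $u\le V$. On $\{\rho_l<\infty\}$ this gives
\[
\E[(\zeta_l-\rho_l)\wedge V\mid\mathcal F_{\rho_l}]\le\Delta+2\sqrt{V\Delta}\le3V/\sqrt N .
\]
After $\zeta_l$, the process $\log S$ must rise by $a'=(\zeta_l-\rho_l)/2$. It fails to do so within time $u$ with conditional probability
\[
\mathcal N\Big(\frac{u/2+a'}{\sqrt u}\Big)-e^{-a'}\mathcal N\Big(\frac{u/2-a'}{\sqrt u}\Big)\le a'(1+u^{-1/2}).
\]
Hence
\[
\E[(\rho_{l+1}-\zeta_l)\wedge V\mid\mathcal F_{\zeta_l}]\le\min\{V,\,a'(V+2\sqrt V)\}\le C\,((\zeta_l-\rho_l)\wedge V).
\]
Summing over the trials made, we obtain $\E[(\rho_*-\rho_1)\wedge V;\,\rho_1<\infty]\le Cn/\sqrt N$.

Choose $\delta\in(0,V/2)$ with $\Prob(\rho_1\le V-2\delta)\ge p_*-\eta$. For small $\kappa_2$, Markov's inequality shows that the event $E=\{\rho_*\le V-\delta\}$ has probability at least $p_*-2\eta$.

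\emph{Step 3: the assets.} Let the matrix $\xi$, the motion $W$ and further Brownian motions $\tilde W^3,\dots,\tilde W^d$ be independent. A trial that is made after exactly $j-1$ successes \emph{uses} column $j$. If trial $l$ uses column $j$ and $\xi_{ij}=1$, set
\[
W^i_u=2W_{\rho_l}-W_u\qquad\text{for }\rho_l\le u\le\zeta_l .
\]
At all other times $u\le\rho_*$, set $W^i_u=W_u$. For $u>\rho_*$, set
\[
W^1_u=W_u,\qquad W^2_u=2W_{\rho_*}-W_u,\qquad W_u^i=W_{\rho_*}+\tilde W^i_u-\tilde W^i_{\rho_*}\quad(i\ge3).
\]

Work in the filtration of the Brownian motions, enlarged by $\xi$ at time $0$. Each $W^i$ is a continuous martingale with quadratic variation $u$, and so is a Brownian motion by L\'evy's theorem. Put $S^i_u=x_0e^{W^i_u-u/2}$ and $X_{t,i}=S^i_{t\Delta}$. The law of $X$ is a model with Black--Scholes names. Call it $\pi$ when $\xi\sim Q$, and $\pi'$ when $\xi\sim Q'$.

The path $S^i$ is a fixed function of the Brownian motions and of row $i$ of $\xi$. Thus $\dist_k(\pi,\pi')\le\dist_k(Q,Q')$.

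\emph{Step 4: calls.} Almost surely no $\rho_l$ is a positive multiple of $\Delta$. Suppose that every column is nonconstant. Before $\rho_1$, and on the intervals $(\zeta_l,\rho_{l+1})$ of the trials made, all prices equal $S<B$. On $(\rho_l,\zeta_l]$, two of the prices have product $B^2e^{-(u-\rho_l)}<B^2$. After $\rho_*$, likewise, $S^1S^2<B^2$. So the note is not called, and $\pi(\tau<N)\le\eta$.

Suppose instead that column $j$ is zero and $E$ occurs. At the time $\theta_l<V$ of the $j$th success, all prices equal $S_{\theta_l}\ge B$. So the note is called, and $\pi'(\tau<N)\ge p_*-3\eta$.

\emph{Step 5: prices.} On $E$, given $\mathcal F_{\rho_*}$, the prices $S^3_V,\dots,S^d_V$ are independent and lognormal, with mean $B$ and log-variance in $[\delta,V]$. Choose $d_0$ so that, for $d\ge d_0$, one of them is below $\min\{B_{\rm KI},\eta K\}$ with conditional probability at least $1-\eta$. In that case $g(m_N)\le-1+\eta$.

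Realize both models with the same Brownian motions. Their payoffs coincide outside $\{\rho_1\le V\}$, an event of probability $p_*$. On a subset of this event with probability at least $p_*-5\eta$, the first payoff is at most $-1+\eta$ and the second is nonnegative. On the rest of it, the payoffs differ by at most $2$. The price gap is therefore at least $(1-\eta)(p_*-5\eta)-10\eta\ge p_*-16\eta$.
\end{proof}

\subsection{Approximating the Survival Indicators}

The following lemma uses the standard Chebyshev expansion of a power; see~\cite{SV}.

\begin{lemma}\label{lem:cheb}
Let $P(x)$ be a symmetric $s\times s$ matrix with nonnegative entries and row sums at most $1$. Suppose that in each row the weights of the entries, as functions of $x$, sum to at most $3$. Let $\nu\ge1$ be an integer and $D=\lceil(2\nu\log(2\sqrt s/\eta))^{1/2}\rceil$. Then each coordinate of $P^\nu\one$ is uniformly within $\eta$ of a function of weight at most $7^D$.
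\end{lemma}

\begin{proof}
Let $T_j$ be the Chebyshev polynomials, and let $Z$ be a sum of $\nu$ independent fair signs. Substituting $y=\cos\theta$ shows that $y^\nu=\E T_{|Z|}(y)$. Put $p(y)=\E[T_{|Z|}(y);\,|Z|\le D]$. By Hoeffding's inequality,
\[
|p(y)-y^\nu|\le2e^{-D^2/(2\nu)}\le\eta/\sqrt s\qquad\text{on }[-1,1].
\]
This interval contains the spectrum of $P$. So each coordinate of $p(P)\one$ is within $\eta$ of the same coordinate of $P^\nu\one$.

The recursion $T_{j+1}(P)=2PT_j(P)-T_{j-1}(P)$ shows that the weights in each row of $T_j(P)$ sum to at most $7^j$. The coefficients of $p$ in the basis $T_0,\dots,T_D$ are nonnegative and sum to at most $1$, which gives the weight bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Fix $t<N$.

(i) Apply Lemma~\ref{lem:cheb} to the scalar $P=1-N^{-1}\sum_{s\le t}\one\{m_s\ge B\}$, with $\nu=\lceil N\log(1/\eta)\rceil$. Then $|P^\nu-I_t|\le\eta$ and $D\le C\sqrt N$.

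(ii) Let $\pi$ have Black--Scholes names. Put
\[
Y_{s,i}=\Delta^{-1/2}\log(X_{s,i}/B),\qquad M_s=\min_iY_{s,i}.
\]
For each $i$, the increments of $Y_{\cdot,i}$ are independent normal variables with mean $-\sqrt\Delta/2$ and variance $1$. By Jensen's inequality, $Y_{\cdot,i}$ is a supermartingale in the \emph{joint} filtration. Let $L$ be the least power of $2$ above $C_1\log(dN)$, where $C_1$ is large in terms of $\eta$ and $V$.

\emph{Step 1: regular paths.} Let $G$ be the event that, for all $i$ and all $1\le s<s'\le N$,
\[
|Y_{s',i}-Y_{s,i}|\le\sqrt{L(s'-s)},
\]
and that, whenever $s'-s\ge L$, also
\[
\sum_{u=s}^{s'-1}(Y_{u+1,i}-Y_{u,i})^2\ge\frac{s'-s}4 .
\]
The mean of $Y_{s',i}-Y_{s,i}$ has modulus at most $\sqrt{V(s'-s)}/2$. So for $L\ge V$, each condition of the first kind fails with probability at most $2e^{-L/8}$. A normal variable $Z$ of variance $1$ satisfies $\E e^{-Z^2}\le3^{-1/2}\le e^{-1/2}$. So each condition of the second kind fails with probability at most $e^{-L/4}$. Thus $\pi(G^c)\le3dN^2e^{-L/8}\le\eta$.

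\emph{Step 2: a search tree.} Let $R$ be the least power of $2$ with $R\ge t$. The nodes are the pairs $(s,r)$ where $r\le R$ is a power of $2$, $s\in[t]$, and $r$ divides $s-1$. The node $(s,r)$ stands for the dates $s,\dots,s+r-1$. The root is $o=(1,R)$. The children of $(s,r)$ are those of $(s,r/2)$ and $(s+r/2,r/2)$ that are nodes. There are at most $4N$ nodes, and any two are joined by a path with fewer than $L$ edges.

Call $(s,r)$ \emph{marked} if $M_s\ge0$. Call it \emph{open} if $r\ge2$ and $-\sqrt{Lr}\le M_s<0$. Keep only the edges from open nodes to their children, and let $\mathcal C$ be the component of the root.

If $\tau>t$, no node is marked. On $G\cap\{\tau\le t\}$, every node containing the date $\tau$ has $M_s\ge-\sqrt{Lr}$, and the leaf $(\tau,1)$ is marked. Descending towards this leaf, we pass through open nodes until we meet a marked one. So $\mathcal C$ contains a marked node.

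\emph{Step 3: the size of $\mathcal C$.} Fix a length $r\ge L$, and let $U_r$ be the number of open nodes of that length. Put $h=\sqrt{Lr}$, and let $f$ satisfy $f'(y)=\min\{4h,(2h-y)^+\}$. Then $f$ is nondecreasing, concave and $4h$-Lipschitz, and
\begin{equation}\label{eq:concave}
f(y')\le f(y)+f'(y)(y'-y)-\tfrac12(y'-y)^2\,\one\{|y|,|y'|\le2h\}.
\end{equation}

Suppose that $s+r\le N$, and let $i_*$ be the first index attaining $M_s$. It is known at date $s$, so $(Y_{u,i_*})_{u\ge s}$ is a supermartingale. Sum \eqref{eq:concave} along this process from $s$ to $s+r$. The linear terms have nonpositive expectation, because $f'$ is bounded and nonnegative. On $G\cap\{-h\le M_s<0\}$, the process stays in $[-2h,2h]$ and its squared increments sum to at least $r/4$. Since $M_{s+r}\le Y_{s+r,i_*}$, we get
\[
\frac r8\,\pi\big(G\cap\{-h\le M_s<0\}\big)\le\E_\pi f(M_s)-\E_\pi f(M_{s+r}).
\]

Sum this over $s=1,1+r,\dots$ with $s+r\le N$, which omits at most one node of length $r$. The right side telescopes. For some $s'\le N$ it is at most
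\[
4h\,\E_\pi\max_i|Y_{s',i}-Y_{1,i}|\le4h\Big(\tfrac12\sqrt{VN}+\sqrt{2N\log(2d)}\Big)\le4h\sqrt{LN}.
\]
Here we used the Gaussian maximal inequality, which needs no independence. Since $r<2N$, it follows that
\[
\E_\pi[U_r;G]\le1+32L\sqrt{N/r}\le34L\sqrt{N/r}.
\]
So $U=\sum_{r\ge L}U_r$ satisfies $\E_\pi[U;G]\le120\sqrt{LN}$.

At most $1+2U$ nodes of $\mathcal C$ have length at least $L$. A node of length at most $L$ has fewer than $2L$ descendants, itself included. Hence $|\mathcal C|\le2L(1+2U)$, and
\begin{equation}\label{eq:size}
\E_\pi[\,|\mathcal C|;G]\le500L^{3/2}\sqrt N .
\end{equation}

\emph{Step 4: a killed random walk.} Define a symmetric matrix $H$, indexed by all nodes, by
\[
\langle\varphi,H\varphi\rangle=\sum_{\text{kept edges }vw}(\varphi_v-\varphi_w)^2+\sum_{v\text{ marked}}\varphi_v^2,
\]
and put $P=\mathrm{Id}-H/7$. Each node has at most three neighbours. So $P$ has nonnegative entries, row sums at most $1$, and spectrum in $[0,1]$.

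The indicator that a node is marked is a conjunction, and the indicator that it is open is a difference of two conjunctions. The weights in a row of $P$ therefore sum to at most $1+13/7<3$. Moreover $P$ is a function of the path that does not depend on $\pi$.

The numbers $p_j=(P^j\one)_o$ lie in $[0,1]$ and are nonincreasing in $j$. If $\tau>t$, they all equal $1$.

On $G\cap\{\tau\le t\}$, join any $v\in\mathcal C$ to a marked node of $\mathcal C$. The Cauchy--Schwarz inequality along this path gives $\varphi_v^2\le L\langle\varphi,H_{\mathcal C}\varphi\rangle$, where $H_{\mathcal C}$ is the block of $H$ on $\mathcal C$. So $H_{\mathcal C}$ is positive definite. Taking $\varphi=H_{\mathcal C}^{-1}e_v$ shows that the diagonal entries of $H_{\mathcal C}^{-1}$ are at most $L$. By positive definiteness, so are all its entries. Hence, for every $\nu\ge1$,
\[
\nu p_\nu\le\sum_{j\ge0}p_j=7(H_{\mathcal C}^{-1}\one)_o\le7L|\mathcal C|.
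\]

Take $\nu=\lceil3500L^{5/2}\sqrt N/\eta\rceil$. By \eqref{eq:size}, $\E_\pi|p_\nu-I_t|\le\pi(G^c)+\eta\le2\eta$. Lemma~\ref{lem:cheb} now provides $F_t$, with $D\le C\sqrt{\nu L}\le CN^{1/4}L^{7/4}$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:bs}(b) and~\ref{thm:gen}(b)]
We use the following theorem of Buhrman, Cleve, de Wolf and Zalka~\cite{BCWZ}; see also~\cite[Theorem~1.4]{Sh}. For $0<\delta\le1/3$ there is a polynomial of degree $O(\sqrt{d\log(1/\delta)})$ that is within $\delta$ of $y_1\cdots y_d$ on $\{0,1\}^d$. Consequently, if $k\ge C\sqrt{dD}$, every conjunction is uniformly within $\eta7^{-D}$ of a $k$-name portfolio.

Summation by parts in \eqref{eq:payoff} and the monotonicity of $g$ give
\[
c=a_1+\sum_{t=1}^{N-2}(a_{t+1}-a_t)I_t+(g(m_N)-a_{N-1})I_{N-1},
\]
\[
g(m_N)=-1+\int_{-1}^1\prod_{i=1}^d\one\{g(x_{N,i})\ge y\}\,dy .
\]
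Replace each $I_t$ by the function $F_t$ of Proposition~\ref{prop:approx}. The result is $a_1$ plus a signed mixture of conjunctions, of total mass at most $5\cdot7^D$. Replacing each conjunction by its approximation gives a $k$-name portfolio $\Phi$ with
\[
|\Phi-c|\le5\eta+\sum_{t=1}^{N-2}|a_{t+1}-a_t|\,|F_t-I_t|+2|F_{N-1}-I_{N-1}|.
\]

In case (i) of the proposition, $|\Phi-c|\le11\eta$ everywhere, and $\sqrt{dD}\le C\sqrt d\,N^{1/4}$. In case (ii), $\E_\pi|\Phi-c|\le14\eta$ for all models with Black--Scholes names, and $\sqrt{dD}\le C\sqrt d\,N^{1/8}\log(dN)$. Finally, $\E_\pi\Phi=\E_{\pi'}\Phi$ whenever $\pi\sim_k\pi'$. Take $\eta=\eps/28$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:bs}(a), \ref{thm:small} and~\ref{thm:size}]
Let $\eta=\eps/16$. Theorem~\ref{thm:small} follows from Propositions~\ref{prop:matrix}(iii) and~\ref{prop:embed}.

For the other two statements, put $n=\min\{d^2,\lfloor\kappa_2\sqrt N\rfloor\}$, which is at least $1$ for $N\ge N_0$. For small $\kappa$, the condition $1\le k\le\kappa d/\log d$ forces $d\ge d_0$. Also for small $\kappa$, the hypothesis of Theorem~\ref{thm:bs}(a) implies that of Proposition~\ref{prop:matrix}(ii). Proposition~\ref{prop:embed} then proves Theorem~\ref{thm:bs}(a).

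For Theorem~\ref{thm:size}, use Proposition~\ref{prop:matrix}(i) instead. This gives models that satisfy \eqref{eq:gap} and $\dist_k(\pi,\pi')\le\exp(-\kappa_1d\sqrt n/k)$. If $\Phi$ superhedges $c$ at the stated cost, then
\[
\E_\pi c+p_*-\eps\le\E_{\pi'}c\le\E_{\pi'}\Phi\le\E_\pi c+p_*-2\eps+e^{-\kappa_1d\sqrt n/k}\sum_A\osc f_A .
\]
Rearranging proves the claim, because $\sqrt n$ is at least a constant times $\min\{N^{1/4},d\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(a)]
Let $\eta=\eps/17$ and $n=N-1$. Proposition~\ref{prop:matrix}(ii) gives an $\eta$-separated pair with $\dist_k=0$ and $\min\{n,d^2\}$ columns. Append fixed nonconstant columns until there are $n$.

Run the construction of Proposition~\ref{prop:embed} with $x_0=B$ and $V=1$, so that $p_*=1$. Use an auxiliary grid of $N'\ge(n/\kappa_2)^2$ dates, with step $\Delta'=1/N'$. For $j\le n$, let $\vartheta_j$ be the smaller of $1-\Delta'$ and the time $\theta_l$ of the $j$th success, taken as infinite if there is none. Let $\vartheta_N=1$, and put $X_{j,i}=S^i_{\vartheta_j}$.

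The $\vartheta_j$ are nondecreasing bounded stopping times, so optional sampling gives two models with $N$ dates. The times depend only on $W$, so the two models agree on every $k$ names. They also lie on the auxiliary grid, and on $E$ they include all $n$ successes. As before, $d\ge d_0$ for small $\kappa$. Steps 4 and 5 of the proof of Proposition~\ref{prop:embed} therefore apply unchanged. The call probabilities are at most $\eta$ and at least $1-3\eta$, and the price gap is at least $1-16\eta$.

Finally, mix each of the two models with the same model with Black--Scholes names, giving the latter weight $\eta$. For consecutive marginals $\mu,\mu'$, the function $y\mapsto\int|y-z|\,d(\mu'-\mu)(z)$ is then positive exactly on $(0,\infty)$. So the marginals are irreducible. The relation $\sim_k$ is preserved, the call probabilities are at most $2\eta$ and at least $1-4\eta$, and the price gap is at least $1-17\eta$.
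\end{proof}

\end{document}
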